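# Confidence Intervals That Adapt to Observed Heterogeneity in Treatment Effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under a bound on the variance of treatment effects, the `regulaTE` confidence interval (CI) of Kwon and Sun is the shortest CI with a fixed length and a linear center. It can still be longer than necessary by an unbounded factor, because heterogeneity that is visible in the data uses up part of the bound. In the same Gaussian model, this paper constructs a finite-sample valid CI that in no sample exceeds the `regulaTE` length by more than an arbitrarily small preset fraction. At every parameter value, its expected length is within a factor $O(r^{1/8})$ of the best that any valid confidence set achieves there, where $r$ is the number of identified interactions. The exponent is sharp, and in each design the CI attains the best possible factor up to a constant. With unknown sub-Gaussian errors, the sharp exponent is $1/4$.

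`Key words:` heterogeneous treatment effects, limited overlap, adaptive confidence intervals

`JEL classification codes:` C12, C14, C21.

## 1 Introduction

Applied work often summarizes heterogeneous treatment effects by one target average, such as the ATE or ATT. The *long regression*, which interacts treatment with every effect modifier, is noisy under weak overlap and undefined when overlap fails. Kwon and Sun (2026) restore informative inference by assuming that the target-weighted variance of the effects (VCATE) is at most $C^2$. Their Theorem 1 shows that, with homoskedastic Gaussian errors, a ridge-based interval called `regulaTE` is the shortest fixed-length CI centered at a linear estimator.

A three-cell example shows what this comparison leaves out. Half of the sample lies in a cell where everyone is treated. The other half is split evenly between two cells with overlap, whose effects $\tau_1,\tau_2$ have mean $\bar\tau$. If $\beta$ is the ATE, then
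$$
\text{VCATE}=(\tau_1-\tau_2)^2/8+(\beta-\bar\tau)^2 .
$$
The first term is estimable, so a large sample places $\beta$ in $\bar\tau\pm\{C^2-(\tau_1-\tau_2)^2/8\}^{1/2}$. The `regulaTE` CI converges instead to $\bar\tau\pm C$, however much of the bound the first term has used.

This paper replaces the comparison with fixed-length linear CIs by a comparison with all valid confidence sets, made separately at each parameter value. The best expected length at a parameter has the order of the `regulaTE` length with $C$ replaced by the unused part of the bound. One explicit CI comes within a factor $O(r^{1/8})$ of this benchmark at all parameters at once, where $r$ counts the identified directions of heterogeneity. The paper also gives a formula for the smallest attainable factor in each design and shows that the same CI attains it. These statements hold in finite samples, up to constants that depend only on the significance levels. For fixed-length CIs, the factor is unbounded already with three cells.

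The improvement costs little. With the tuning given below, the proposed 95% CI is in every sample at most 2.6% longer than `regulaTE`, and this margin can be made arbitrarily small. When overlap fails, the proposed CI converges to the sharp identified set.

**Related literature.** First, the theorem of Kwon and Sun (2026) builds on Li (1982), Donoho (1994), and Armstrong, Kolesár, and Kwon (2026). The efficiency bounds of Armstrong and Kolesár (2018) show that such intervals are nearly optimal among all CIs in the worst case and at constant effects. These bounds do not extend to other parameter values. Li and Müller (2021) propose a likelihood-ratio CI under a different quadratic bound and assess its weighted average length numerically.

Second, the pointwise benchmark goes back to Pratt (1961), and Armstrong and Kolesár (2018) characterize the set that attains it at one prespecified parameter. Cai and Low (2004) study adaptation across convex classes. The closest result is that of Cai, Low, and Xia (2013), who attain the benchmark up to a constant at all monotone, or all convex, regression functions. This paper borrows their criterion and their device of selecting an interval by an index that concentrates. Under a VCATE bound, a dimension-free factor turns out to be impossible.

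Third, subtracting the observed part of a squared norm from its bound is the idea of the noiseless hypercircle inequality (Golomb and Weinberger, 1959). Csáji and Horváth (2022) and Flynn and Reeb (2025) combine a norm bound with a joint confidence region for noisy data. To my knowledge, that work contains no comparison with the pointwise benchmark.

Finally, the proofs use standard tools for quadratic functionals: shrinkage estimators (Donoho and Nussbaum, 1990), random-sign mixtures (Ingster, 1993; Baraud, 2002; Laurent, Loubes, and Marteau, 2012), and Gaussian linearization of quadratic forms (Hsu, Kakade, and Zhang, 2012).

Section 2 describes the model and the criterion. Section 3 constructs the CI and states the main results. Section 4 draws the implications for sensitivity analysis, and Section 5 discusses what remains open.

## 2 Setup

The model is the fixed-design long regression of Kwon and Sun (2026),
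$$
Y=f(\theta)+\varepsilon,\qquad f(\theta):=W\gamma+D\beta+(D\circ\tilde X_{-1})\delta . \tag{1}
$$
Here $D\in\mathbb R^n$ is the treatment, $W$ holds $p$ controls, and $D\circ\tilde X_{-1}$ holds the interactions of treatment with $k$ centered effect modifiers. The coefficient $\beta$ is the target average. The model covers unconfoundedness, stratified experiments, and staggered adoption. VCATE equals $\delta'V_x\delta$ for a known positive definite matrix $V_x$, and for $C>0$ the parameter space is
$$
\Theta_C:=\{\theta=(\beta,\gamma',\delta')':\ \delta'V_x\delta\le C^2\}.
$$
The matrix $[W,D]$ has full column rank. No rank condition is placed on the full design. Except in Section 3.1.2, the main text takes $\varepsilon\sim N(0,\sigma^2I_n)$ with $\sigma$ known, as in Kwon and Sun's Theorem 1.

Fix $\alpha\in(0,1/2)$. Let $z_u$ be the $u$ quantile of $N(0,1)$, and let $\mathrm{cv}_\alpha(y)$ be the $1-\alpha$ quantile of $|N(y,1)|$. A linear estimator with standard deviation $\mathrm{sd}$ and worst-case bias $\overline{\mathrm{bias}}$ over $\Theta_c$ gives a CI of half-length $\mathrm{sd}\cdot\mathrm{cv}_\alpha(\overline{\mathrm{bias}}/\mathrm{sd})$. Let $\chi(c)$ be the smallest such half-length. Kwon and Sun's theorem identifies the minimizing interval as `regulaTE`, which therefore has length $2\chi(C)$.

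A confidence set $\mathcal C$, possibly randomized, is *valid* if $P_\theta(\beta\in\mathcal C)\ge1-\alpha$ for all $\theta\in\Theta_C$. Write $|\mathcal C|$ for its Lebesgue measure, and define
$$
L^*(\theta):=\inf_{\mathcal C\text{ valid}}E_\theta|\mathcal C|,
\qquad
\rho(\mathcal C):=\sup_{\theta\in\Theta_C}\frac{E_\theta|\mathcal C|}{L^*(\theta)} . \tag{2}
$$
The *oracle length* $L^*(\theta)$ is available to a researcher who guesses $\theta$ correctly but must still guarantee coverage over $\Theta_C$. The ratio $\rho(\mathcal C)$ is the largest loss of $\mathcal C$ relative to this oracle.

### 2.1 Canonical form

Let $H_W$ and $H_{W,D}$ be the annihilators of $W$ and $[W,D]$. The short regression, which omits the interactions, has weights $a_s=H_WD/(D'H_WD)$. Put $A=(D\circ\tilde X_{-1})V_x^{-1/2}$ and take a singular value decomposition
$$
H_{W,D}A=\sum_{j=1}^r\frac{\sigma}{\sigma_j}u_jv_j',\qquad 0<\sigma_1\le\dots\le\sigma_r<\infty .
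$$
The rank $r$ is the number of identified directions of $\delta$. Assume $r\ge1$, since otherwise the data say nothing about heterogeneity. Extend $v_1,\dots,v_r$ to an orthonormal basis of $\mathbb R^k$ and set $\sigma_j=\infty$ for $j>r$. Define
$$
\mu_j=v_j'V_x^{1/2}\delta,\qquad b_j=a_s'Av_j,\qquad s=\sigma\|a_s\|,\qquad u_0=a_s/\|a_s\| .
$$
The VCATE bound becomes $\|\mu\|\le C$. The vectors $u_0,\dots,u_r$ are orthonormal and orthogonal to $W$. With $\xi_j=u_j'\varepsilon/\sigma$,
$$
S:=a_s'Y=\beta+b'\mu+s\xi_0,\qquad
Z_j:=\frac{\sigma_j}{\sigma}u_j'Y=\mu_j+\sigma_j\xi_j\quad(j\le r). \tag{3}
$$
Thus the short regression has bias $b'\mu$, and $Z_j$ estimates $\mu_j$. Because $W,u_0,\dots,u_r$ span all the regressors,
$$
f(\theta)=W\bar\gamma+\sigma\Big(\frac{\beta+b'\mu}{s}u_0+\sum_{j\le r}\frac{\mu_j}{\sigma_j}u_j\Big), \tag{4}
$$
where $\bar\gamma\in\mathbb R^p$ is an unrestricted reparameterization of $\gamma$.

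### 2.2 The unused part of the bound

Define the *residual bound* $h=h(\theta)$ by
$$
h^2:=C^2-\min\big\{\tilde\delta'V_x\tilde\delta:\ \|f(\tilde\theta)-f(\theta)\|\le\sigma\big\}. \tag{5}
$$
This subtracts from $C^2$ the smallest VCATE among parameters within one standard error of $\theta$. Under constant effects $h=C$, while $h$ is small if precisely estimated heterogeneity nearly exhausts the bound.

The oracle knows the direction of $\mu$ and can verify with a linear statistic that the bound is nearly exhausted. Without that knowledge, one must estimate sums $\sum_{j\le J}\mu_j^2$, which adds noise of order
$$
q_J:=\Big(\sum_{j\le J}\sigma_j^4\Big)^{1/2},\qquad q_0:=0 .
$$
This leads to the *attainable bound* $\bar h=\bar h(\theta)$, given by
$$
\bar h^2:=\max\Big\{h^2,\ \max_{1\le J\le r}\min\big(C^2,\ q_J,\ h^4/\sigma_J^2\big)\Big\}. \tag{6}
$$
It satisfies $h\le\bar h\le C$, and $\bar h=h$ whenever $q_r\le h^2$.

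## 3 Adaptive heterogeneity-aware confidence intervals

This section builds a family of valid intervals, selects one of them from the data, and compares the result with all valid confidence sets.

### 3.1 The procedure

For a threshold $\nu>0$, correct the short regression along the directions whose variance is at most $\nu$:
$$
\hat\beta(\nu)=S-\sum_{\sigma_j^2\le\nu}b_jZ_j,\qquad
s(\nu)^2=s^2+\sum_{\sigma_j^2\le\nu}b_j^2\sigma_j^2,\qquad
B(\nu)^2=\sum_{\sigma_j^2>\nu}b_j^2 .
$$
The last sum includes the unidentified directions $j>r$. Let
$$
J(\nu)=\max\{J\le r:\ q_J\le\nu\},\qquad R_J=C^2-\sum_{j\le J}\mu_j^2 .
$$
Every $j\le J(\nu)$ has $\sigma_j^2\le\nu$. By the Cauchy–Schwarz inequality, the remaining bias satisfies
$$
\Big|\sum_{\sigma_j^2>\nu}b_j\mu_j\Big|\le B(\nu)R_{J(\nu)}^{1/2}. \tag{7}
$$

A fixed-length CI would replace $R_{J(\nu)}$ by $C^2$. The procedure here uses an upper confidence bound. For $\zeta\in(0,1)$ and $t_i=4^{-i}\nu$, set
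$$
U(\nu)=\inf_{i=0,1,\dots}\Big\{C^2-\sum_{j\le J(\nu)}\Big[\frac{t_iZ_j^2}{t_i+\sigma_j^2}-t_i\log\Big(1+\frac{\sigma_j^2}{t_i}\Big)\Big]+2t_i\log\frac{2^{i+1}}{\zeta}\Big\}. \tag{8}
$$
With $x_+=\max(x,0)$, the candidate interval is
$$
I(\nu)=\hat\beta(\nu)\pm\Big\{s(\nu)\sqrt{2\log(2/\zeta)}+B(\nu)\sqrt{U(\nu)_+}\Big\}. \tag{9}
$$

**Lemma 1 (Validity at a fixed threshold).** *For each $\nu>0$ and $\theta\in\Theta_C$, with probability at least $1-2\zeta$, both $U(\nu)\ge R_{J(\nu)}$ and $\beta\in I(\nu)$.*

*Proof.* Lemma A.2(a) with $a_j=1/\{2(t+\sigma_j^2)\}$ for $j\le J(\nu)$ gives, for every $t>0$,
$$
E\exp\sum_{j\le J(\nu)}\Big[\frac{Z_j^2}{2(t+\sigma_j^2)}-\frac12\log\Big(1+\frac{\sigma_j^2}{t}\Big)-\frac{\mu_j^2}{2t}\Big]\le1 .
$$
By Markov's inequality, the $i$th expression in (8) is below $R_{J(\nu)}$ with probability at most $2^{-i-1}\zeta$. These probabilities sum to $\zeta$. By the Chernoff bound, the noise in $\hat\beta(\nu)$ exceeds $s(\nu)\sqrt{2\log(2/\zeta)}$ in absolute value with probability at most $\zeta$. Outside these events, (7) gives $\beta\in I(\nu)$. ∎

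#### 3.1.1 Choosing the threshold

The threshold should be comparable to the unused part of $C^2$, which is estimated by
$$
\hat G(\nu)=C^2-\sum_{j\le J(\nu)}\frac{\nu}{\nu+\sigma_j^2}(Z_j^2-\sigma_j^2).
$$
On the grid $\mathcal N=\{4^mC^2:m\in\mathbb Z\}$, choose
$$
\hat\nu=\min\{\nu\in\mathcal N:\ \hat G(\nu)\le4\nu\}. \tag{10}
$$
The minimum exists because $\hat G$ is bounded and equals $C^2$ for small $\nu$.

Fix $\eta\in(0,\alpha)$, the part of the significance level spent on adaptation, and set
$$
M=\Big\lceil\frac{7+\log(2/\eta)}2\Big\rceil,\qquad \zeta=\frac{\eta}{8M}. \tag{11}
$$
The proposed CI $\mathcal C^*$ is the intersection of $I(\hat\nu)$ with the `regulaTE` CI at significance level $\alpha-\eta$. It uses neither randomization nor sample splitting.

Below, $x\lesssim y$ means $x\le Ky$ for a constant $K$ that depends only on $\alpha$ and $\eta$, and $x\asymp y$ means $x\lesssim y\lesssim x$.

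**Theorem 1.** *The following statements hold for every design, every $\sigma>0$, and every $C>0$.*

*(i) The interval $\mathcal C^*$ is valid, and in every sample*
$$
|\mathcal C^*|\le\Big(1+\frac{z_{1-\alpha+\eta}-z_{1-\alpha}}{z_{1-\alpha/2}}\Big)\,2\chi(C).
$$

*(ii) For every $\theta\in\Theta_C$,*
$$
L^*(\theta)\asymp\chi(h(\theta)),\qquad
E_\theta|\mathcal C^*|\lesssim\chi(\bar h(\theta))\lesssim r^{1/8}L^*(\theta).
$$

*(iii) For every valid $\mathcal C$ and every $\theta\in\Theta_C$, there is $\tilde\theta\in\Theta_C$ with $h(\tilde\theta)\le2h(\theta)$ and $E_{\tilde\theta}|\mathcal C|\gtrsim\chi(\bar h(\theta))$. Consequently,*
$$
\rho(\mathcal C^*)\ \asymp\ \inf_{\mathcal C\text{ valid}}\rho(\mathcal C)\ \asymp\ \sup_{\theta\in\Theta_C}\frac{\chi(\bar h(\theta))}{\chi(h(\theta))}. \tag{12}
$$

Part (i) retains the length guarantee of `regulaTE` up to a factor that tends to one as $\eta\to0$. For $\alpha=0.05$ and $\eta=0.005$, the factor is below $1.026$. Part (ii) adds a guarantee at each parameter value against all competitors, with no condition on overlap or on the spread of the $\sigma_j$. Part (iii) shows that the gap between $h$ and $\bar h$ is unavoidable in each individual design.

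Selection from an infinite grid causes no logarithmic loss. The reason is that, with probability at least $1-\eta/2$, $\hat\nu$ falls among $2M-1$ nonrandom grid points, and $M$ depends only on $\eta$.

The theorem is consistent with the impossibility of adaptation discussed by Kwon and Sun (2026, Section 3.2). That result concerns CIs that would shrink when VCATE is small, and indeed $h=C$ at constant effects. The interval $\mathcal C^*$ shrinks when the observed heterogeneity is large.

#### 3.1.2 Unknown error distribution

The construction extends to errors that are heteroskedastic, dependent, or non-Gaussian. For $\kappa\in[0,1]$, let $\mathcal Q_\kappa$ consist of the laws of
$$
\varepsilon=\sigma\big(\sqrt{1-\kappa}\,e+\sqrt\kappa\,\tilde e\big),
$$
where $e\sim N(0,I_n)$, the vector $\tilde e$ is independent of $e$, and $E\exp(y'\tilde e)\le\exp(\|y\|^2/2)$ for all $y\in\mathbb R^n$.

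The class $\mathcal Q_0$ is the Gaussian benchmark. The class $\mathcal Q_\kappa$ contains $N(0,\Sigma)$ whenever $(1-\kappa)\sigma^2I\preceq\Sigma\preceq\sigma^2I$. The class $\mathcal Q_1$ contains all sub-Gaussian vectors with variance proxy $\sigma^2$, so it covers independent binary outcomes with $\sigma=1/2$.

Validity now means coverage for all $\theta\in\Theta_C$ and $Q\in\mathcal Q_\kappa$, and $E_\theta|\mathcal C|$ stands for $\sup_{Q\in\mathcal Q_\kappa}E_{\theta,Q}|\mathcal C|$. In (6) and in $J(\nu)$, use
$$
q_J=\Big(\sum_{j\le J}\sigma_j^4\Big)^{1/2}+\kappa\sum_{j\le J}\sigma_j^2 . \tag{13}
$$

**Theorem 2.** *Under these conventions, take $\eta=\alpha$ and $\mathcal C^*=I(\hat\nu)$. Then $\mathcal C^*$ is valid, and parts (ii) and (iii) of Theorem 1 hold with $r^{1/8}$ replaced by $(\sqrt r+\kappa r)^{1/4}$. The constants depend only on $\alpha$.*

This also handles i.i.d. Gaussian errors of unknown variance. Suppose the residual sum of squares RSS from projecting $Y$ on all regressors has $d\ge1$ degrees of freedom. Let $c_1<c_2$ be the $\alpha/4$ and $1-\alpha/4$ quantiles of $\chi^2_d$, and compute $I(\hat\nu)$ with
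$$
\sigma^2=\mathrm{RSS}/c_1,\qquad \kappa=1-c_1/c_2,\qquad \eta=\alpha/2 .
$$
With probability $1-\alpha/2$, the true variance lies in $[(1-\kappa)\sigma^2,\sigma^2]$. Since RSS is independent of $(S,Z)$, Theorem 2 at level $\alpha/2$ applies conditionally on that event. Coverage is therefore at least $1-\alpha$. Because $\kappa=O(d^{-1/2})$, the factor in Theorem 2 remains $O(r^{1/8})$ when $d\ge r$.

### 3.2 Necessity of variable length and of the dimension factor

Consider the ATE in an unconfoundedness design that is saturated in $r+2$ cells. One cell contains half of the sample and is entirely treated. The other $r+1$ cells have equal sizes, and half of each is treated.

**Proposition 1.** *In this design, let $\varsigma=2\sigma/\sqrt n$.*

*(a) If $C\ge\varsigma$, every valid CI of nonrandom length, whether or not its center is linear, has $\rho(\mathcal C)\gtrsim(nC^2/\sigma^2)^{1/4}$.*

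*(b) If $C=r^{1/4}\varsigma$, every valid confidence set has $\rho(\mathcal C)\gtrsim r^{1/8}$. Over $\mathcal Q_\kappa$, the choice $C=(\sqrt r+\kappa r)^{1/2}\varsigma$ gives $\rho(\mathcal C)\gtrsim(\sqrt r+\kappa r)^{1/4}$.*

With three cells and fixed $C$, the loss of `regulaTE` thus grows at least as fast as $n^{1/4}$, while that of $\mathcal C^*$ stays bounded. Part (b) shows that the dimension factors in both theorems are sharp.

## 4 Sensitivity analysis

When overlap fails, the gain persists in large samples and can be computed exactly. Fix the design and let $\sigma\to0$, which is equivalent to replicating the design many times. Put
$$
\beta_I=\beta+\sum_{j>r}b_j\mu_j,\qquad B_\infty^2=\sum_{j>r}b_j^2,\qquad C_I^2=\sum_{j\le r}\mu_j^2 .
$$
Here $C_I^2$ is the identified part of VCATE. By (4), the data determine $\beta_I$ and $\mu_1,\dots,\mu_r$, and the sharp identified set for $\beta$ is $\beta_I\pm B_\infty(C^2-C_I^2)^{1/2}$.

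**Proposition 2.** *Fix $\theta\in\Theta_C$, and suppose $B_\infty>0$ and $C>C_I$. As $\sigma\to0$, the endpoints of $\mathcal C^*$ converge in probability to those of the sharp identified set. The endpoints of the `regulaTE` CI converge to $\beta_I\pm B_\infty C$.*

A sensitivity analysis raises $C$ until the CI includes zero. The limiting `regulaTE` interval excludes zero if and only if $C^2<\beta_I^2/B_\infty^2$. For $C>C_I$, the limit of $\mathcal C^*$ excludes zero if and only if
$$
C^2<C_I^2+\beta_I^2/B_\infty^2 .
$$
The identified part of VCATE is therefore added one for one to the squared breakdown value.

This gain relies on the bound being correct. If $C$ is too small, $\mathcal C^*$ can be misleadingly short or empty. A check comes with the procedure: under a correct bound, the event $U(\hat\nu)<0$ has probability at most $\eta$. Values of $C$ at which it occurs should be reported as rejected by the data.

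## 5 Conclusion

Heterogeneity that the data reveal leaves less room for heterogeneity that they do not. A CI that uses this fact gives up an arbitrarily small fraction of the `regulaTE` length and can be shorter by an unbounded factor. In every design, its largest loss relative to the oracle has the smallest possible order among all valid confidence sets.

The results determine orders of magnitude. The constants in parts (ii) and (iii) of Theorem 1 have not been optimized, and the size of the gain in particular data sets has not been assessed. Sharp constants and an extension to errors with only a few finite moments remain open.

## Appendix A. Proofs of Main Results

Section A.1 proves the auxiliary lemmas, Section A.2 proves Theorems 1 and 2, and Sections A.3 and A.4 prove the propositions. Unless stated otherwise, $Q\in\mathcal Q_\kappa$ and $q_J$ is given by (13). The Gaussian case is $\kappa=0$.

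Since the $u_j$ are orthonormal, $E\exp(y'\xi)\le\exp(\|y\|^2/2)$ for all $y$. Hence $y'\xi$ has mean zero and variance at most $\|y\|^2$, and $P(y'\xi>z\|y\|)\le e^{-z^2/2}$ for $z\ge0$. In particular, the proof of Lemma 1 applies for every $\kappa$.

### A.1 Auxiliary results for Section 3.1

Define
$$
\psi(c)^2=s^2+\sum_{j\le k}b_j^2\min(\sigma_j^2,c^2)=s(c^2)^2+c^2B(c^2)^2 .
$$
The function $\psi$ is positive and nondecreasing, and
$$
\psi(tc)\le t\,\psi(c)\qquad(t\ge1). \tag{A.1}
$$

**Lemma A.1.** *$\chi(c)\asymp\psi(c)$ for all $c>0$.*

*Proof.* A linear estimator $a'Y$ has finite worst-case bias only if $a'W=0$ and $a'D=1$. It then equals $S-\sum_{j\le r}w_jZ_j+a_\perp'\varepsilon$, where $a_\perp$ is orthogonal to all regressors. The last term only adds variance, so take $a_\perp=0$. With $w_j=0$ for $j>r$, the Gaussian benchmark gives
$$
\mathrm{sd}^2=s^2+\sum_{j\le r}w_j^2\sigma_j^2,\qquad \overline{\mathrm{bias}}=c\|b-w\| .
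$$
Since $y+z_{1-\alpha}\le\mathrm{cv}_\alpha(y)\le y+z_{1-\alpha/2}$ for $y\ge0$, the half-length lies between
$$
c\|b-w\|+z_{1-\alpha}\,\mathrm{sd}\quad\text{and}\quad c\|b-w\|+z_{1-\alpha/2}\,\mathrm{sd}. \tag{A.2}
$$
It thus has the order of $(\mathrm{sd}^2+c^2\|b-w\|^2)^{1/2}$. For $j\le r$, the minimum of $w_j^2\sigma_j^2+c^2(b_j-w_j)^2$ is $b_j^2\sigma_j^2c^2/(\sigma_j^2+c^2)$, which is within a factor of two of $b_j^2\min(\sigma_j^2,c^2)$. Each $j>r$ contributes $b_j^2c^2$. ∎

**Lemma A.2.** *Let $a_1,\dots,a_r\ge0$ and $X_j=Z_j^2-\sigma_j^2-\mu_j^2$.*

*(a) If $2a_j\sigma_j^2<1$ for all $j$, then*
$$
E\exp\Big(\sum_ja_jZ_j^2\Big)\le\prod_j(1-2a_j\sigma_j^2)^{-1/2}\exp\Big(\frac{a_j\mu_j^2}{1-2a_j\sigma_j^2}\Big).
$$

*(b) If $a_j\sigma_j^2\le1/4$ for all $j$, then $\log E\exp(\sum_ja_jX_j)\le\sum_j(2a_j^2\sigma_j^4+4a_j^2\sigma_j^2\mu_j^2)$.*

*(c) In all cases, $\log E\exp(-\sum_ja_jX_j)\le\sum_j(a_j^2\sigma_j^4+\kappa a_j\sigma_j^2+2a_j^2\sigma_j^2\mu_j^2)$.*

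*Proof.* For $V\sim N(x,v)$ and $2av<1$,
$$
Ee^{aV^2}=(1-2av)^{-1/2}\exp\{ax^2/(1-2av)\}. \tag{A.3}
$$

(a) With an independent standard normal vector $N$, write $\exp(\sum_j a_jZ_j^2)=E_N\exp(\sum_j\sqrt{2a_j}N_jZ_j)$. For fixed $N$, the expectation over $\xi$ is at most its value when $\xi$ is standard normal. The left side of (a) is therefore at most its Gaussian value, which is given by (A.3).

(b) Apply (a), using $-x-\frac12\log(1-2x)\le2x^2$ and $(1-2x)^{-1}-1\le4x$ for $0\le x\le1/4$.

(c) Given $\tilde e$, the $Z_j$ are independent normals with means $\mu_j+\sqrt\kappa\,\sigma_ju_j'\tilde e$ and variances $\tilde\sigma_j^2=(1-\kappa)\sigma_j^2$. Put $\bar a_j=a_j/(1+2a_j\tilde\sigma_j^2)$. Apply (A.3) and discard the nonpositive terms in $(u_j'\tilde e)^2$ to obtain
$$
E\big[e^{-\sum_j a_jZ_j^2}\,\big|\,\tilde e\big]\le\prod_j(1+2a_j\tilde\sigma_j^2)^{-1/2}\exp\big(-\bar a_j\mu_j^2-2\sqrt\kappa\,\bar a_j\mu_j\sigma_ju_j'\tilde e\big).
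$$
Averaging over $\tilde e$ contributes a factor of at most $\exp(2\kappa\sum_j a_j^2\sigma_j^2\mu_j^2)$. The claim follows from $-\frac12\log(1+2x)\le-x+x^2$ and $\bar a_j\ge a_j-2a_j^2\tilde\sigma_j^2$. ∎

Let $\mathcal E=\{\Delta\in\mathbb R^k:\sum_{j\le r}\Delta_j^2/\sigma_j^2\le1\}$ and $\|x\|_\sigma^2=\sum_{j\le r}\sigma_j^2x_j^2$. Let $\mu^\circ$ be the point of smallest Euclidean norm in $\mu+\mathcal E$. Its coordinates $j>r$ vanish. By (4) and (5), $h^2=C^2-\|\mu^\circ\|^2$.

**Lemma A.3.** *For $\theta\in\Theta_C$, we have $\mu^{\circ\prime}(\mu-\mu^\circ)\ge\|\mu^\circ\|_\sigma$ and*
$$
(C^2-\|\mu\|^2)+\|\mu-\mu^\circ\|^2+2\|\mu^\circ\|_\sigma\le h^2. \tag{A.4}
$$
*In particular, $\|\mu^\circ\|_\sigma\le h^2/2$ and $h>0$.*

*Proof.* The optimality condition for $\mu^\circ$ is $\mu^{\circ\prime}(\mu+\Delta-\mu^\circ)\ge0$ for all $\Delta\in\mathcal E$. Minimizing over $\Delta$ gives the first claim. Inequality (A.4) then follows from
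$$
h^2=C^2-\|\mu\|^2+\|\mu-\mu^\circ\|^2+2\mu^{\circ\prime}(\mu-\mu^\circ).
$$
If $h=0$, (A.4) would force $\mu=\mu^\circ=0$ and $C=0$. ∎

**Lemma A.4 (Oracle length).** *Let $\theta\in\Theta_C$, $h=h(\theta)$, and $p_\alpha=\Phi(z_{1-\alpha}-3)$.*

*(a) There is an interval $\Lambda(\theta)$ of length $\psi(h)$ with the following property. Suppose $Q\in\mathcal Q_\kappa$ is the law of an $N(0,\sigma^2I/2)$ vector plus an independent vector. Then every valid $\mathcal C$ satisfies $P_{\theta,Q}(x\in\mathcal C)\ge p_\alpha$ for all $x\in\Lambda(\theta)$.*

*(b) $L^*(\theta)\asymp\psi(h)$.*

*Proof.* (a) Write $\psi=\psi(h)$ and $\Delta_j=b_j\min(\sigma_j^2,h^2)/(2\psi)$. Then
$$
\frac{s^2}{4\psi^2}+\sum_{j\le r}\frac{\Delta_j^2}{\sigma_j^2}\le\frac14,\qquad
\|\Delta\|^2\le\frac{h^2}4,\qquad
b'\Delta=\frac\psi2-\frac{s^2}{2\psi}. \tag{A.5}
$$
For $|t|\le1$, let $\theta^t$ have the same $\bar\gamma$ as $\theta$, and let
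$$
\mu^t=\mu^\circ+t\Delta,\qquad \beta^t=\beta+b'(\mu-\mu^\circ)-t\psi/2 .
$$
By (A.5) and Lemma A.3, $|\mu^{\circ\prime}\Delta|\le\|\mu^\circ\|_\sigma/2\le h^2/4$. Hence $\|\mu^t\|^2\le C^2-h^2+h^2/2+h^2/4$, and $\theta^t\in\Theta_C$.

Moreover, $\beta^t+b'\mu^t=\beta+b'\mu-ts^2/(2\psi)$. Since $\mu^\circ-\mu\in\mathcal E$, equations (4) and (A.5) give $\|f(\theta^t)-f(\theta)\|\le3\sigma/2$. Let $\Lambda(\theta)=\{\beta^t:|t|\le1\}$.

Validity gives $P_{\theta^t,Q}(\beta^t\in\mathcal C)\ge1-\alpha$. Treat the independent part of the error as a randomization, and apply the Neyman–Pearson lemma to the two Gaussian laws with covariance $\sigma^2I/2$. This yields
$$
P_{\theta,Q}(\beta^t\in\mathcal C)\ge\Phi(z_{1-\alpha}-3/\sqrt2)\ge p_\alpha .
$$

(b) Since $E|\mathcal C|=\int P(x\in\mathcal C)\,dx$, part (a) with $Q=N(0,\sigma^2I)$ gives $L^*(\theta)\ge p_\alpha\psi(h)$.

For the upper bound, let $z=\sqrt{2\log(4/\alpha)}$ and define
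$$
U^\circ=(1+z)h^2-2\sum_{j\le r}\mu_j^\circ(Z_j-\mu_j^\circ),
$$
$$
\mathcal C^\circ=\hat\beta(h^2)-\sum_{\sigma_j>h}b_j\mu_j^\circ\ \pm\ \Big\{z\,s(h^2)+B(h^2)\sqrt{U^\circ_+}\Big\}.
$$
Suppose the data come from an arbitrary $\tilde\theta\in\Theta_C$, and put $V=\sum_{j\le r}\mu_j^\circ\sigma_j\xi_j$. Because $\|\tilde\mu\|\le C$,
$$
\|\tilde\mu-\mu^\circ\|^2\le h^2-2\mu^{\circ\prime}(\tilde\mu-\mu^\circ)=U^\circ-zh^2+2V .
$$
As $\|\mu^\circ\|_\sigma\le h^2/2$, the right side is at most $U^\circ$ with probability at least $1-\alpha/4$. The center of $\mathcal C^\circ$ has bias at most $B(h^2)\|\tilde\mu-\mu^\circ\|$ in absolute value. Its noise exceeds $z\,s(h^2)$ in absolute value with probability at most $\alpha/2$. Thus $\mathcal C^\circ$ is valid.

When $\tilde\theta=\theta$, Lemma A.3 gives $U^\circ\le(1+z)h^2+2|V|$, so $EU^\circ_+\le(2+z)h^2$. Jensen's inequality gives $E_\theta|\mathcal C^\circ|\lesssim\psi(h)$. ∎

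The population counterpart of $\hat G$ is
$$
G(\nu)=C^2-\sum_{j\le J(\nu)}\frac{\nu\mu_j^2}{\nu+\sigma_j^2}
=R_{J(\nu)}+\sum_{j\le J(\nu)}\frac{\sigma_j^2\mu_j^2}{\nu+\sigma_j^2}. \tag{A.6}
$$
It is nonincreasing, takes values in $[0,C^2]$, and equals $C^2$ for small $\nu$. Let $\nu_0$ be the smallest $\nu\in\mathcal N$ with $G(\nu)\le\nu$. Write $\nu_m=4^m\nu_0$ and $\hat\nu=\nu_{\hat m}$.

**Lemma A.5 (Location of the selected threshold).** *For every $\theta\in\Theta_C$ and $Q\in\mathcal Q_\kappa$:*

*(a) $\nu_0\le12\bar h^2$;*

*(b) $P(\hat m\ge m)\le e^{19/3-2m}$ for integers $m\ge1$;*

*(c) $P(|\hat m|\ge m)\le e^{7-2m}$ for integers $m\ge5$.*

*Proof.* (a) The grid has a point in $[3\bar h^2,12\bar h^2)$, so it suffices to show that $G(\nu)\le3\bar h^2$ for $\nu\ge\bar h^2$. This is immediate if $\bar h=C$, so assume $\bar h<C$.

Let $J=J(\nu)$. In (A.6), write $R_J=C^2-\|\mu\|^2+\sum_{j>J}\mu_j^2$, and use $\mu_j^2\le2(\mu_j-\mu_j^\circ)^2+2(\mu_j^\circ)^2$ in both remaining sums. By (A.4),
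$$
\begin{aligned}
G(\nu)&\le C^2-\|\mu\|^2+2\|\mu-\mu^\circ\|^2+\frac{2\|\mu^\circ\|_\sigma^2}{\nu}+2\sum_{j>J}(\mu_j^\circ)^2\\
&\le\frac52h^2+2\sum_{j>J}(\mu_j^\circ)^2 .
\end{aligned}
$$
The last sum vanishes if $J=r$. If $J<r$, then $q_{J+1}>\nu\ge\bar h^2$ and $C^2>\bar h^2$, so (6) forces $h^4/\sigma_{J+1}^2\le\bar h^2$. Hence
$$
2\sum_{j>J}(\mu_j^\circ)^2\le2\|\mu^\circ\|_\sigma^2/\sigma_{J+1}^2\le\bar h^2/2 .
$$

(b) Put $g_i=G(\nu_i)/\nu_i$ and
$$
T_i=\frac{\hat G(\nu_i)}{\nu_i}=g_i-\sum_{j\le J(\nu_i)}\frac{X_j}{\nu_i+\sigma_j^2}.
$$
Monotonicity of $G$ gives $g_i\le4^{-i}$ for $i\ge0$ and $g_{-i}>4^{i-1}$ for $i\ge1$. From $q_{J(\nu_i)}\le\nu_i$ and (A.6),
$$
\sum_{j\le J(\nu_i)}\Big(\frac{\sigma_j^4}{\nu_i^2}+\frac{\kappa\sigma_j^2}{\nu_i}\Big)\le1,\qquad
\sum_{j\le J(\nu_i)}\frac{\sigma_j^2\mu_j^2}{\nu_i(\nu_i+\sigma_j^2)}\le g_i . \tag{A.7}
$$
Set
$$
a_j=\frac34\sum_{i=0}^{m-1}\frac{\mathbf 1\{j\le J(\nu_i)\}}{\nu_i+\sigma_j^2}.
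$$
If $\hat m\ge m$, then $T_0,\dots,T_{m-1}$ all exceed $4$. Since $\frac34\sum_{i\ge0}g_i\le1$, this implies $-\sum_ja_jX_j>3m-1$.

When $a_j>0$, summing the geometric series gives $a_j\le1/\nu_{i(j)}$, where $i(j)$ is the first $i\ge0$ with $j\le J(\nu_i)$. Group the coordinates by $i(j)$. Lemma A.2(c), (A.7), and $\nu_i+\sigma_j^2\le2\nu_i$ give
$$
\log E\exp\Big(-\sum_ja_jX_j\Big)\le\sum_{i=0}^{m-1}(1+4g_i)\le m+\frac{16}3 .
$$
Markov's inequality proves (b).

(c) For any integer $i$, apply Lemma A.2(b) with $a_j=\mathbf 1\{j\le J(\nu_i)\}/\{8(\nu_i+\sigma_j^2)\}$. By (A.7),
$$
P(T_i\le4)\le\exp\Big(-\frac{g_i-4}8+\frac{2+4g_i}{64}\Big)\le e^{1-g_i/16}.
$$
For $i\ge5$, $g_{-i}/16>4^{i-3}\ge2i$. Hence, for $m\ge5$,
$$
P(\hat m\le-m)\le\sum_{i\ge m}e^{1-2i}\le4e^{-2m}.
$$
Add the bound from (b), and note that $4+e^{19/3}<e^7$. ∎

### A.2 Proof of Theorems 1 and 2

**Coverage.** Since $\eta<1/2$, (11) gives $M\ge5$ and $e^{7-2M}\le\eta/2$. The points $\nu_m$ are nonrandom, so Lemmas 1 and A.5(c) yield
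$$
P(\beta\notin I(\hat\nu))\le P(|\hat m|\ge M)+\sum_{|m|<M}P(\beta\notin I(\nu_m))\le\frac\eta2+4M\zeta=\eta .
$$
The same argument gives $P(U(\hat\nu)<0)\le\eta$. This proves validity in Theorem 2. In Theorem 1, the `regulaTE` component misses $\beta$ with probability at most $\alpha-\eta$, so the intersection is valid.

**Length in every sample.** Let $t=z_{1-\alpha+\eta}-z_{1-\alpha}$ and $c=\mathrm{cv}_\alpha(y)$. The tail probabilities $\Phi(y-c)$ and $\Phi(-y-c)$ sum to $\alpha$, so both arguments are at most $z_\alpha$. By log-concavity, $\Phi(x-t)/\Phi(x)$ is increasing in $x$. Replacing $c$ by $c+t$ therefore multiplies each tail by at most $\Phi(z_\alpha-t)/\alpha=(\alpha-\eta)/\alpha$. Since $c\ge z_{1-\alpha/2}$,
$$
\mathrm{cv}_{\alpha-\eta}(y)\le c+t\le(1+t/z_{1-\alpha/2})\,\mathrm{cv}_\alpha(y).
$$
Applying this to the estimator that attains $\chi(C)$ bounds the length of the `regulaTE` CI at level $\alpha-\eta$. This proves Theorem 1(i).

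**Expected length.** Take $i=0$ in (8) and write $x_j=\sigma_j^2/\nu$. We have $\log(1+x)-x/(1+x)\le x^2/2$ and $\sum_{j\le J(\nu)}x_j^2\le1$, so
$$
U(\nu)\le\hat G(\nu)+\nu/2+2\nu\log(2/\zeta).
$$
Thus $U(\hat\nu)_+\lesssim\hat\nu$ by (10), and $|I(\hat\nu)|\lesssim\psi(\sqrt{\hat\nu})$ by (9). By (A.1) and parts (a) and (b) of Lemma A.5,
$$
E|I(\hat\nu)|\lesssim\psi(\sqrt{\nu_0})\Big(1+\sum_{m\ge1}2^me^{19/3-2m}\Big)\lesssim\psi(\bar h).
$$
Next, $q_J\le(\sqrt r+\kappa r)\sigma_J^2$, so
$$
\min(q_J,h^4/\sigma_J^2)\le(q_Jh^4/\sigma_J^2)^{1/2}\le(\sqrt r+\kappa r)^{1/2}h^2 .
$$
Hence $\bar h\le(\sqrt r+\kappa r)^{1/4}h$. Together with (A.1) and Lemmas A.1 and A.4(b), this proves part (ii).

**Lower bound.** Fix a valid $\mathcal C$ and $\theta\in\Theta_C$. If $\bar h\le2h$, take $\tilde\theta=\theta$ and apply Lemma A.4(b). Otherwise, some $J$ satisfies $\bar h^2=\min(C^2,q_J,h^4/\sigma_J^2)$, and
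$$
C>2h,\qquad q_J\ge\bar h^2,\qquad \sigma_1^2\le\sigma_J^2\le h^4/\bar h^2\le\bar h^2/16. \tag{A.8}
$$
We have $\|\mu^\circ\|^2=C^2-h^2\ge3C^2/4$ and $\sigma_1\|\mu^\circ\|\le\|\mu^\circ\|_\sigma\le h^2/2$. It follows that $\sigma_1^2C^2\le h^4/3$.

Let $\omega=\bar h/3$, and let $x_2,\dots,x_J$ be numbers, chosen below, whose squares sum to $\omega^2$. For a sign vector $\pi=(\pi_2,\dots,\pi_J)$, define
$$
\mu^\dagger=(\sqrt{C^2-\omega^2},0,\dots,0),\qquad
\mu^\pi=(\sqrt{C^2-\omega^2},\pi_2x_2,\dots,\pi_Jx_J,0,\dots,0).
$$
Complete these to parameters $\theta^\dagger,\theta^\pi\in\Theta_C$ by setting $\bar\gamma=0$ and $\beta+b'\mu=0$. Then $h(\theta^\dagger)\ge\omega$.

We have $\|\mu^\pi\|=C$ and $\|\mu^\pi\|_\sigma^2\le\sigma_1^2C^2+\sigma_J^2\omega^2\le4h^4/9$. For $\Delta\in\mathcal E$, the Cauchy–Schwarz inequality gives $\|\mu^\pi+\Delta\|^2\ge C^2-2\|\mu^\pi\|_\sigma$. Therefore $h(\theta^\pi)^2\le4h^2/3$, and in particular $h(\theta^\pi)\le2h$.

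It remains to choose the $x_j$ and $Q_1\in\mathcal Q_\kappa$ so that the uniform mixture $\bar P$ of the laws $P_{\theta^\pi,Q_1}$ satisfies
$$
\bar P(y\in\mathcal C)\ge e^{-1/p_\alpha}\qquad\text{for all }y\in\Lambda(\theta^\dagger). \tag{A.9}
$$
Integrating (A.9) over $y$ then shows that some $\theta^\pi$ has expected length at least $e^{-1/p_\alpha}\psi(\omega)\gtrsim\chi(\bar h)$. By (A.8), one of the two terms in (13) is at least $\bar h^2/2$.

*Case 1: $(\sum_{j\le J}\sigma_j^4)^{1/2}\ge\bar h^2/2$.* This always holds when $\kappa=0$. By (A.8),
$$
\tilde q^2:=\sum_{j=2}^J\sigma_j^4\ge\bar h^4/4-\bar h^4/256\ge\omega^4 .
$$
Take $x_j=\omega\sigma_j^2/\tilde q$ and $Q_1=N(0,\sigma^2I)$. With $t_j=x_j/\sigma_j$, we have $\sum_jt_j^4=\omega^4/\tilde q^2\le1$.

Let $P^\dagger=P_{\theta^\dagger,Q_1}$. By (4),
$$
\frac{d\bar P}{dP^\dagger}=\prod_{j=2}^Je^{-t_j^2/2}\cosh(t_jZ_j/\sigma_j),
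$$
where the $Z_j/\sigma_j$ are standard normal under $P^\dagger$. The inequality $\log\cosh y\ge y^2/2-y^4/12$ gives $\mathrm{KL}(P^\dagger\|\bar P)\le\sum_jt_j^4/4\le1/4$. For any event $F$, the data-processing inequality gives
$$
\mathrm{KL}(P^\dagger\|\bar P)\ge P^\dagger(F)\log\{1/\bar P(F)\}-\log2 .
$$
For $F=\{y\in\mathcal C\}$, Lemma A.4(a) gives $P^\dagger(F)\ge p_\alpha$. Since $1/4+\log2<1$, (A.9) follows.

*Case 2: $\kappa\sum_{j\le J}\sigma_j^2\ge\bar h^2/2$.* By (A.8), $\kappa\sum_{j=2}^J\sigma_j^2\ge7\bar h^2/16\ge2\omega^2$. We can therefore take $x_j=t\sigma_j\sqrt{\kappa/2}$ for some $t\in(0,1]$. Let $N\sim N(0,I_n)$, and let $\pi$ be an independent uniform sign vector. Define $Q_1,Q_0\in\mathcal Q_\kappa$ by
$$
\tilde e=\frac N{\sqrt2}\quad\text{under }Q_1,\qquad
\tilde e=\frac1{\sqrt2}\Big(N+t\sum_{j=2}^J\pi_ju_j\Big)\quad\text{under }Q_0 .
$$
Both satisfy the required moment bound, since $\cosh y\le e^{y^2/2}$. By (4),
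$$
f(\theta^\pi)-f(\theta^\dagger)=\sigma t\sqrt{\kappa/2}\sum_{j=2}^J\pi_ju_j ,
$$
so $\bar P=P_{\theta^\dagger,Q_0}$. The law $Q_0$ has an independent Gaussian component with covariance $(1-\kappa/2)\sigma^2I\succeq\sigma^2I/2$. Lemma A.4(a) gives $\bar P(y\in\mathcal C)\ge p_\alpha\ge e^{-1/p_\alpha}$, which is (A.9).

**Proof of (12).** Part (ii) gives $\rho(\mathcal C^*)\lesssim\sup_\theta\chi(\bar h)/\chi(h)$. For any valid $\mathcal C$ and any $\theta$, the parameter $\tilde\theta$ just constructed satisfies
$$
\chi(\bar h(\theta))\lesssim E_{\tilde\theta}|\mathcal C|\le\rho(\mathcal C)L^*(\tilde\theta)\lesssim\rho(\mathcal C)\,\psi(2h(\theta))\lesssim\rho(\mathcal C)\,\chi(h(\theta)).
$$
Since $\mathcal C^*$ is itself valid, the three quantities in (12) have the same order. ∎

### A.3 Proof of Proposition 1 for Section 3.2

Let $\tau_1,\dots,\tau_{r+1}$ be the effects in the cells with overlap, let $\bar\tau$ be their mean, and let $\phi=1/\{2(r+1)\}$ be their common sample share. Then
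$$
\text{VCATE}=\sum_{c=1}^{r+1}\phi(\tau_c-\bar\tau)^2+(\bar\tau-\beta)^2 .
$$
The within-cell differences in means have variance $4\sigma^2/(n\phi)$ in the Gaussian benchmark, and $S$ is their average. In the canonical form, $\mu_1,\dots,\mu_r$ are therefore orthonormal contrasts of $(\sqrt\phi\,\tau_c)_c$, and $\mu_{r+1}=\bar\tau-\beta$. This gives
$$
\sigma_1=\dots=\sigma_r=\varsigma,\qquad b=(0,\dots,0,1)',\qquad s^2=2\varsigma^2,\qquad \psi(c)^2=2\varsigma^2+c^2 .
$$
Let $C\ge\varsigma$ and choose $\theta$ with $\mu_1=C$. Then $h^2=C^2-(C-\varsigma)^2\in[C\varsigma,2C\varsigma]$, so $\psi(h)\le2\sqrt{C\varsigma}$ and
$$
\psi(C)/\psi(h)\ge\tfrac12\sqrt{C/\varsigma}. \tag{A.10}
$$

(a) A valid CI of nonrandom length is at least as long as $L^*(0)\asymp\psi(C)$, whereas $L^*(\theta)\asymp\psi(h)$. The claim follows from (A.10).

(b) For $C^2=(\sqrt r+\kappa r)\varsigma^2$, we have $q_r=C^2$ and $h^4/\sigma_r^2\ge C^2$. Thus $\bar h=C$, and the claim follows from (12) and (A.10). ∎

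### A.4 Proof of Proposition 2 for Section 4

As $\sigma\to0$, the vectors $b$ and $\mu$ are fixed, while $s$ and $\sigma_1,\dots,\sigma_r$ tend to zero. Let $R=C^2-C_I^2>0$. Since $R\le G\le C^2$, we have $R\le\nu_0\le C^2$. By Lemma A.5(c), with probability arbitrarily close to one, $\hat\nu$ lies in a finite subset of $\mathcal N$ that does not depend on $\sigma$. It therefore suffices to study $I(\nu)$ for fixed $\nu$.

For small $\sigma$, $J(\nu)=r$ and $B(\nu)=B_\infty$. Also $s(\nu)\to0$ and $\hat\beta(\nu)\to_p\beta_I$. From (8),
$$
U(\nu)\ge C^2-\sum_{j\le r}Z_j^2\to_pR .
$$
The $i$th expression in (8) converges in probability to $R+2t_i\log(2^{i+1}/\zeta)$, which tends to $R$ as $i\to\infty$. Hence $U(\nu)\to_pR$, and the endpoints of $I(\hat\nu)$ converge to $\beta_I\pm B_\infty\sqrt R$.

Now consider `regulaTE` at level $\alpha$ or $\alpha-\eta$, in the notation of Lemma A.1. The choice $w_j=b_j$ for $j\le r$ shows that its half-length is at most $CB_\infty+o(1)$. Since
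$$
\|b-w\|^2=B_\infty^2+\sum_{j\le r}(b_j-w_j)^2 ,
$$
the lower bound in (A.2) forces the optimal weights to satisfy $\mathrm{sd}\to0$ and $w_j\to b_j$ for $j\le r$. Its endpoints thus converge to $\beta_I\pm B_\infty C$. This interval contains the nondegenerate limit of $I(\hat\nu)$, so $\mathcal C^*$ has the same limit as $I(\hat\nu)$. ∎
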